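# Lipschitz-Stable Learning of δISS LSTM Networks from Short Experiments, with Guarantees for Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a finite training set guarantees about a Long Short-Term Memory (LSTM) network used for Model Predictive Control (MPC). The weights range over a compact set on which a known sufficient condition for Incremental Input-to-State Stability (δISS) holds. First, for networks with $n_x$ neurons and $p$ weights, almost every set of $2p+1$ experiments of $4n_x$ samples, started from rest, is shown to have the following property: the difference between any two networks, over all admissible inputs and all times, is at most a constant times their difference on the experiments. No identifiability is required. The result holds, with experiments of $2n$ samples, for compact analytic families of uniformly exponentially δISS systems of order $n$, and in this class neither count can be lowered. It is then used to bound the worst-case mismatch with an arbitrary plant, and the asymptotic tracking error of an observer-based MPC scheme. Both bounds are linear in the training error, the noise, and the distance of the plant from the model set. The constants depend on the weight set and on the experiments, and are not computed.

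## I. Introduction

In indirect data-driven control, a model is fitted to a finite record of open-loop experiments and then handed to a controller. The controller runs indefinitely, and it selects inputs unlike those in the record. A closed-loop guarantee must therefore connect the error seen in training with the error over all inputs and all times.

For LSTM networks, Terzi, Bonassi, Farina and Scattolini [1] found explicit conditions on the weights that imply δISS. They used them to design an observer and a stabilizing MPC law, assuming that the plant coincides with the trained network. They also pointed out the lack of output-feedback designs in which the size of the modeling error is itself obtained from data, and proposed a scenario estimate of it. That estimate concerns a finite horizon and inputs drawn from a given distribution, so it does not cover the inputs generated in closed loop. Bounding the mismatch is again listed as a research need in [2].

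The robust scheme of Schimperna and Magni [3] assumes that the plant equals the network plus a disturbance with a known bound. Bold et al. [4] prove exponential stability with a learned input-output model, and verify their error assumption by kernel interpolation on data that fill the regressor space. Statistical learning bounds [5], [6] start from the average error under the distribution of the data.

In identification theory, Sontag [7] proved that $2p+1$ generic experiments distinguish any two distinguishable members of an analytic family with $p$ parameters; see [8] for recent work on single experiments. His theorem concerns exact data, and it does not limit the length of the experiments. For inexact data, Cârstea [9] derives Hölder estimates from uniqueness in finite-dimensional analytic inverse problems. Lipschitz estimates are available when the parametrization and its derivative are injective [10]. Neural networks violate this condition, for instance whenever a neuron is redundant.

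In this paper we show that the *input-output map* of a δISS LSTM network is determined by finite data in a Lipschitz way, uniformly over compact sets of weights satisfying the condition of [1]. It is enough to run $2p+1$ generic experiments of $4n_x$ samples from rest and to record one output sample in each. The estimate covers all admissible inputs, an infinite horizon, and the incremental gain. Alternatively, one sufficiently long random trajectory, with unknown initial states, bounds the worst-case amplitude with a constant arbitrarily close to one. As a consequence, the scheme of [1] is guaranteed to work without the assumption that the plant is the trained network. Its asymptotic tracking error is at most proportional to the sum of the training error, the noise, and the distance of the plant from the model set. The constants, and the length of the long trajectory, are proved finite but are not computed.

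The proof studies the limits of normalized differences of models, as is done for stable embeddings in [11]. These limits are described through an ideal of coefficients, an idea of Bautin developed in [12] and close to Watanabe's normal form for singular models [13]. The dimension count is that of [7]. For state space systems, it is classical that the order bounds the length of the inputs needed to test exact equivalence [14]. The limits met here, however, come with no state space realization. The key step is to show that they inherit a rank condition, and that this condition alone makes them visible within $2n$ samples.

Section II introduces the model class and states the results on learning. Section III applies them to control, Section IV discusses examples, and Section V concludes. All proofs are collected in the Appendix.

**Notation and basic definitions.** The symbols $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the Euclidean and maximum norms and the norms they induce, and $\|v\|_Q^2=v^TQv$. The spectral radius is $\rho(\cdot)$, and $\circ$ is the entrywise product. Inequalities between vectors or matrices are entrywise. Inputs are normalized to $\mathcal U=[-1,1]^{n_u}$, and $\mathcal U_r$ is the set of complex vectors at $\infty$-distance less than $r$ from $\mathcal U$. A finite input sequence $\mathbf v=(v_1,\dots,v_k)$ is listed *backwards in time*, so that $v_1$ is applied last. A map from an open subset of $\mathbb R^d$ to a Banach space is *analytic* if it is locally the sum of an absolutely convergent power series.

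## II. LSTM networks

### A. State space form

Let $\sigma$ be the logistic function, and put $a_\star=W_\star u+U_\star\xi+b_\star$ for $\star\in\{f,i,o,c\}$. The LSTM network is

$$
\begin{aligned}
x^+&=\sigma(a_f)\circ x+\sigma(a_i)\circ\tanh(a_c),\\
\xi^+&=\sigma(a_o)\circ\tanh(x^+),\qquad y=C\xi+b_y .
\end{aligned}\tag{1}
$$

Its state $\chi=(x,\xi)$ has dimension $n=2n_x$. The weights and biases form a vector $\vartheta$ with

$$p=4n_x(n_x+n_u+1)+n_y(n_x+1)$$

entries. Following [1], let $\bar\sigma^\star=\sigma(\|[W_\star\ U_\star\ b_\star]\|_\infty)$ for $\star\in\{f,i,o\}$, let $\bar\sigma^c=\tanh(\|[W_c\ U_c\ b_c]\|_\infty)$, and define

$$
\bar x=\frac{\bar\sigma^i\bar\sigma^c}{1-\bar\sigma^f},\qquad
\alpha=\tfrac14\bar x\|U_f\|+\bar\sigma^i\|U_c\|+\tfrac14\bar\sigma^c\|U_i\|,
$$

$$
A_\delta=\begin{bmatrix}\bar\sigma^f&\alpha\\ \bar\sigma^o\bar\sigma^f&\ \bar\sigma^o\alpha+\tfrac14\tanh(\bar x)\|U_o\|\end{bmatrix}.\tag{2}
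$$

The condition $\rho(A_\delta)<1$ implies δISS and can be imposed in training [1]. Our results on learning hold for any family

$$
\chi^+=f(\chi,u,\vartheta),\qquad y=g(\chi,\vartheta),\qquad \chi\in\mathbb R^n,\quad \vartheta\in\Theta\subset\mathbb R^p,\tag{3}
$$

with the following properties.

**Assumption 1.** There are nonempty convex sets $\mathcal X_\vartheta$, positively invariant for inputs in $\mathcal U$, such that:

1. $\mathcal S=\{(\chi,\vartheta):\vartheta\in\Theta,\ \chi\in\mathcal X_\vartheta\}$ is compact;
2. $f$ and $g$ are real analytic on open sets containing all points with $(\chi,\vartheta)\in\mathcal S$ and $u\in\mathcal U$;
3. for some $\mu\ge1$ and $\lambda\in(0,1)$, every trajectory with $(\chi(0),\vartheta)\in\mathcal S$ and inputs in $\mathcal U$ satisfies $\|\partial\chi(k)/\partial\chi(0)\|\le\mu\lambda^k$.

**Proposition 1.** *The network (1) satisfies Assumption 1 on every compact set $\Theta$ of weights on which $\rho(A_\delta)<1$, with $\mathcal X_\vartheta=[-\bar x,\bar x]^{n_x}\times[-1,1]^{n_x}$.*

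A typical choice is $\Theta=\{\vartheta:\|\vartheta\|_\infty\le\bar\vartheta,\ \rho(A_\delta)\le\bar\rho\}$ with $\bar\rho<1$. This set contains networks with duplicated, unreachable and unobservable neurons.

### B. Input-output maps and their norms

Under Assumption 1, for each constant input some iterate of $f$ is a contraction of $\mathcal X_\vartheta$. Hence there is exactly one equilibrium in $\mathcal X_\vartheta$. The one corresponding to $u=0$ is called *rest*. Let $F^k_\vartheta(\mathbf v)$ be the output reached from rest under $\mathbf v\in\mathcal U^k$. The *input-output map* is the sequence $F_\vartheta=(F^k_\vartheta)_{k\ge0}$, and the index $k$ is omitted when the argument determines it.

For a sequence $G$ of maps $G^k:\mathcal U^k\to\mathbb R^{n_y}$, the worst-case amplitude and the incremental gain are

$$
\|G\|_a=\sup_{k}\ \sup_{\mathbf v\in\mathcal U^k}\|G(\mathbf v)\|,\qquad
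\|G\|_\delta=\sup_k\ \sup_{\mathbf v\ne\mathbf v'\in\mathcal U^k}\frac{\|G(\mathbf v)-G(\mathbf v')\|}{\|\mathbf v-\mathbf v'\|_\infty}.
$$

Applied to a modeling error, the first is the quantity needed for constraint tightening, and the second is the one needed for small-gain arguments.

Given $r>0$ and $\bar\lambda\in(0,1)$, let $\mathcal B$ be the real Banach space of the sequences $G$ such that $G^k$ is holomorphic on $\mathcal U_r^k$ and real on $\mathcal U^k$, $G^{k+1}(\mathbf v,0)=G^k(\mathbf v)$, and

$$
\|G\|_{\mathcal B}=\sup_{k\ge0}\ \bar\lambda^{-k}\sup_{\mathcal U_r^k}\|G^k(v_1,\dots,v_k)-G^{k-1}(v_1,\dots,v_{k-1})\|<\infty ,
$$

where $G^{-1}=0$. Summing the increments and applying Cauchy's estimate gives

$$
\|G\|_a+\|G\|_\delta\le\frac{1+1/r}{1-\bar\lambda}\,\|G\|_{\mathcal B}.\tag{4}
$$

Lemma 1 in the Appendix shows that, for suitable $r$ and $\bar\lambda$, all the maps $F_\vartheta$ belong to $\mathcal B$.

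### C. Learning properties of the LSTM networks

The following is the main result.

**Theorem 1.** *Let Assumption 1 hold, and let $N\ge2n$ and $K\ge2p+1$. There is a closed set of measure zero in $(\mathcal U^N)^K$ such that, for every choice of experiments $(\mathbf v^1,\dots,\mathbf v^K)$ outside it, there exists $\Lambda<\infty$ with*

$$
\|F_\vartheta-F_{\vartheta'}\|_a+\|F_\vartheta-F_{\vartheta'}\|_\delta\le\Lambda\max_{1\le j\le K}\|F_\vartheta(\mathbf v^j)-F_{\vartheta'}(\mathbf v^j)\|\qquad\forall\,\vartheta,\vartheta'\in\Theta .\tag{5}
$$

*In particular, for LSTM networks with weights in a compact set on which $\rho(A_\delta)<1$, almost every set of $2p+1$ experiments of $4n_x$ samples satisfies (5).*

**Remark 1.** Experiments drawn from any probability density satisfy (5) almost surely, even if their amplitude is arbitrarily small. The constant $\Lambda$ depends on the family and on the experiments. Nothing is claimed about $\|\vartheta-\vartheta'\|$, which the data need not determine.

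Both counts are optimal under Assumption 1. For LSTM networks the length is optimal up to a factor of two.

**Proposition 2.** *Inequality (5) fails for every choice of the experiments and of $\Lambda$ in each of the following cases.*

1. *For each $n$, for a suitable family of order $n$ satisfying Assumption 1, whenever $N<2n$.*
2. *For each $p$, for a suitable family with $p$ parameters satisfying Assumption 1, whenever $K\le2p$.*
3. *For each $n_x$, for a suitable compact set of LSTM weights with $\rho(A_\delta)<1$, whenever $N<2n_x$.*

Returns to rest can be avoided, and the constant brought close to one, at the price of an explicit length. Call an infinite input sequence *rich* if every finite sequence in $\mathcal U$ is approximated arbitrarily well by consecutive samples of it. Independent uniformly distributed inputs are rich almost surely.

**Theorem 2.** *Let Assumption 1 hold, and fix a rich input and $\eta>0$. There exists $T<\infty$ such that, for all $(\chi(0),\vartheta)$ and $(\chi'(0),\vartheta')$ in $\mathcal S$, the corresponding outputs satisfy*

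$$
\|F_\vartheta-F_{\vartheta'}\|_a\le(1+\eta)\max_{0\le k\le T}\|y(k)-y'(k)\| .\tag{6}
$$

The length $T$ does not grow as the two models approach each other. One finite record serves for every level of accuracy.

## III. Control design

### A. Model-plant mismatch

The plant is described by arbitrary maps $\Pi^k:\mathcal U^k\to\mathbb R^{n_y}$, which give its output $k$ steps after leaving rest. No order or smoothness is assumed. Its distance from the model set, assumed finite, is

$$\varepsilon^*=\inf_{\vartheta\in\Theta}\|\Pi-F_\vartheta\|_a .$$

The data are $y^j=\Pi(\mathbf v^j)+e^j$ with $\|e^j\|\le\bar e$, and the training error of a model is

$$\ell(\vartheta)=\max_j\|y^j-F_\vartheta(\mathbf v^j)\| .$$

**Assumption 2.** Either the $\mathbf v^j$ are experiments satisfying (5), or they are the initial segments of lengths $0,\dots,T$ of the input in Theorem 2, applied from rest. In the second case, $\Lambda=1+\eta$.

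**Theorem 3.** *Under Assumptions 1 and 2, for every plant and every $\vartheta\in\Theta$,*

$$
\|\Pi-F_\vartheta\|_a\le(1+\Lambda)\,\varepsilon^*+\Lambda\big(\bar e+\ell(\vartheta)\big).\tag{7}
$$

*If $\vartheta$ minimizes $\ell$ over $\Theta$, the right-hand side is at most $(1+2\Lambda)\varepsilon^*+2\Lambda\bar e$.*

Thus, up to the noise, the best fit to a fixed finite data set is within a plant-independent factor of the best model in the worst-case sense. Inequality (7) also applies when training stops at a local minimum.

**Remark 2.** Suppose that the plant is a network in $\Theta$ with unknown weights. For noise-free data, Theorem 2 says that $1+\eta$ times the largest mismatch on a long enough record bounds the mismatch for *all* inputs. The record may be the training set itself. For independent sub-Gaussian noise with parameter $\sigma_e$, averaging $N_r$ repetitions of each of the $K$ experiments gives

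$$\bar e=\sigma_e\sqrt{2n_y\ln(2Kn_y/\beta)/N_r}$$

with probability at least $1-\beta$. By (5), the amplitude and the incremental gain of the mismatch of a minimizer of $\ell$ are then $O(N_r^{-1/2})$.

**Remark 3.** A valid bound can be written without knowing $\Lambda$. Given $\bar\varepsilon>\varepsilon^*$, the mismatch of $F_\vartheta$ is at most

$$
\bar\varepsilon+\max\{\|F_{\vartheta'}-F_\vartheta\|_a:\ \vartheta'\in\Theta,\ \ell(\vartheta')\le\bar\varepsilon+\bar e\}.
$$

Theorems 1 and 2 ensure that this set-membership bound does not exceed $\bar\varepsilon+\Lambda(\bar\varepsilon+\bar e+\ell(\vartheta))$.

When nothing is known about $\varepsilon^*$ but the plant is analytic and of bounded order, a single short experiment still validates the model. Here the plant is not restricted to a parametric family, and no linear relation between threshold and accuracy is claimed.

**Proposition 3.** *Let Assumption 1 hold, and fix $r$, $\bar\lambda$, $M$, $n_\Pi$ and $\varepsilon,\beta>0$. There is a threshold $\bar\ell>0$ with the following property. Let $\Pi$ be the response from an equilibrium of a continuously differentiable system of order at most $n_\Pi$, with $\|\Pi\|_{\mathcal B}\le M$. Let $\vartheta\in\Theta$ satisfy $\|\Pi-F_\vartheta\|_a\ge\varepsilon$. If $\mathbf v$ is then drawn uniformly from $\mathcal U^{n+n_\Pi}$, we have $\|\Pi(\mathbf v)-F_\vartheta(\mathbf v)\|>\bar\ell$ with probability at least $1-\beta$.*

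### B. Observer and Model Predictive Control design

We use the control scheme of [1]. The measurement is $y_m=y_\Pi+\omega$, where $y_\Pi$ is the plant output and $\|\omega(k)\|\le\bar\omega$. The observer is a copy of (1), with state $\hat\chi$ and output $\hat y$, in which $L_\star(y_m-\hat y)$ is added to $a_\star$ for $\star\in\{f,i,o\}$. We write it as

$$\hat\chi^+=f_o(\hat\chi,u,y_m-\hat y).\tag{8}$$

Its gains are chosen so that $\rho(\hat A)<1$, where

$$
\hat A=\begin{bmatrix}s_f&\hat\alpha\\ s_os_f&\ s_o\hat\alpha+\tfrac14\tanh(\bar x)\|U_o-L_oC\|\end{bmatrix},
$$

$$
\begin{aligned}
s_\star&=\sigma\big(\|[\,W_\star\ \ \ U_\star-L_\star C\ \ \ b_\star\ \ \ L_\star C\,]\|_\infty\big),\\
\hat\alpha&=\tfrac14\bar x\|U_f-L_fC\|+\bar\sigma^i\|U_c\|+\tfrac14\bar\sigma^c\|U_i-L_iC\| .
\end{aligned}
$$

Zero gains give $\hat A=A_\delta$, so such a choice always exists.

Let $(\bar u,\bar\chi,\bar y)$ be an equilibrium of the trained network with $\bar u\in\mathcal U$, and put $\Delta(\chi,\chi')=[\,\|x-x'\|\ \ \|\xi-\xi'\|\,]^T$. At each step the controller computes a global minimizer of

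$$
J=\sum_{j=0}^{H-1}\big(\|\chi_j-\bar\chi\|_Q^2+\|u_j-\bar u\|_R^2\big)+\|\Delta(\chi_H,\bar\chi)\|_P^2\tag{9}
$$

over $u_0,\dots,u_{H-1}\in\mathcal U$, and applies $u_0$. The predictions follow (1) from $\chi_0=\hat\chi(k)$. Here $H\ge1$, $Q\succ0$ and $R\succ0$. Among the terminal weights allowed in [1] we take

$$P=2\rho(Q)\sum_{k\ge0}(A_\delta^k)^TA_\delta^k ,$$

which has nonnegative entries.

**Theorem 4.** *Let $\Theta$ be a compact set of LSTM weights on which $\rho(A_\delta)<1$, and let Assumption 2 hold. Fix $H$, $Q$, $R$, and a compact set $\mathcal D$ of tuples $(\vartheta,L_f,L_i,L_o)$ with $\vartheta\in\Theta$ and $\rho(\hat A)<1$. There exist $c>0$ and $\kappa\in(0,1)$ such that the closed loop formed by the plant, (8) and (9) satisfies*

$$
\|y_\Pi(k)-\bar y\|\le c\,\kappa^k+c\big(\varepsilon^*+\ell(\vartheta)+\bar e+\bar\omega\big),\qquad k\ge0 .\tag{10}
$$

*This holds for every plant, every tuple in $\mathcal D$, every $\bar u\in\mathcal U$, every $\hat\chi(0)\in\mathcal X_\vartheta$, and every finite admissible input applied to the plant from rest before time $0$.*

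If the plant belongs to the model set, the measurements are exact, and the network interpolates the data, the output converges exponentially to the setpoint. This is so even when the trained weights are far from the true ones.

## IV. Illustrative examples

### A. The pH reactor

The network trained in [1] has $n_x=7$ and $n_u=n_y=1$, hence $p=260$. Theorem 1 asks for 521 experiments of 28 samples. This is 14,588 input samples, against the 30,000 training samples used in [1]. The count excludes the time needed to return to rest; the effect of an incomplete return can be included in $\bar e$. The comparison concerns only the amount of data, and says nothing about the size of $\Lambda$.

### B. Role of the assumptions

*Distinguishing the models is not enough.* For $\chi^+=u$, $y=\vartheta\chi+\vartheta^3$ and $|\vartheta|\le1$, the zero input determines $\vartheta$. Yet the data differ from those of $\vartheta'=0$ by $|\vartheta|^3$, while $\|F_\vartheta-F_0\|_a\ge|\vartheta|$.

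*Analyticity is needed.* Take $\chi^+=(\chi+u)/2$ and the ReLU output $y=\max(\chi-\vartheta,0)$, with $\vartheta\in[0,1]$. No experiment of length $N$ from rest separates $\vartheta=1$ from $\vartheta=1-2^{-N}$.

*The constant cannot depend on $n$ and $p$ alone.* With the same state equation and $y=\vartheta\chi^D$, one has $\Lambda\ge(1-2^{-N})^{-D}$.

*The stability margin is needed.* Take $\chi^+=\tanh(\vartheta\chi+u)$ and $y=\chi$, and compare $\vartheta=1-t$ with $\vartheta'=1$ as $t\downarrow0$. On any finite data set the outputs differ by $O(t)$. Under the constant input $t^{3/2}$ the steady states are asymptotic to $z\sqrt t$ and $z'\sqrt t$, where $z+z^3/3=1$ and $z'^3/3=1$. So (5) fails.

## V. Conclusion

On compact sets of LSTM weights satisfying the δISS condition of [1], the distance between two networks on $2p+1$ generic short experiments from rest is equivalent to their worst-case distance over an infinite horizon. This turns the training error into a linear closed-loop guarantee for observer-based MPC, up to the noise and the distance of the plant from the model set.

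Three questions are left open: how to estimate $\Lambda$ and design experiments that make it small, how to bound the length $T$ in Theorem 2, and whether the threshold in Proposition 3 can be taken to be a power of $\varepsilon$.

## VI. Appendix

Two known results are used. For $\tau\in(0,\infty)^d$, let $\mathcal A_\tau$ be the Banach algebra of real power series $\sum_\gamma h_\gamma z^\gamma$ with norm $\sum_\gamma|h_\gamma|\tau^\gamma$.

**Property 1** (Grauert–Hironaka division [15], [16]). *Let $I$ be a nonzero ideal of the ring of convergent real power series in $d$ variables. There exist $q_1,\dots,q_s\in I$ such that, for arbitrarily small $\tau$, the $q_i$ belong to $\mathcal A_\tau$ and there are bounded linear operators $T_1,\dots,T_s$ on $\mathcal A_\tau$ with $h=\sum_iq_i\,T_ih$ for all $h\in I\cap\mathcal A_\tau$.*

Here the $q_i$ form a standard basis of $I$, and $T_ih$ is the $i$-th quotient of the division.

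**Property 2** (Subanalytic dimension [17], [18]). *Subsets of a compact box defined by finitely many equations and inequalities between functions analytic near the box are globally subanalytic. This class is closed under finite products and intersections, closures and projections. Closure preserves dimension, and projection does not increase it. If a projection has an image of dimension at most $d_1$ and fibers of dimension at most $d_2$, the set has dimension at most $d_1+d_2$. The zero set in a box of a nonzero analytic function has positive codimension, and sets of positive codimension have measure zero.*

We first prove three lemmas. The first one exploits δISS.

**Lemma 1.** *Under Assumption 1 there exist $r>0$ and $\bar\lambda\in(0,1)$ such that:*

1. *near each $\vartheta_0\in\Theta$, the map $\vartheta\mapsto F_\vartheta$ extends to an analytic map from an open subset of $\mathbb R^p$ to $\mathcal B$, whose values are responses of (3) from an equilibrium;*
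2. *for each fixed input sequence in $\mathcal U$, the map from $(\chi(0),\vartheta)$ to the output sequence in $\ell^\infty$ is analytic near each point of $\mathcal S$.*

*Proof.* By compactness, $f$ and $g$ extend holomorphically, with bounded derivatives up to order two, to a complex neighborhood of fixed radius of the points in Assumption 1.

Take a trajectory with $(\chi(0),\vartheta)\in\mathcal S$ and inputs in $\mathcal U$, and let $A(k)$ be the state Jacobians along it. Perturb $\chi(0)$, $\vartheta$ and every $u(k)$ by complex vectors of $\infty$-norm less than $r$. While the perturbed trajectory remains in the neighborhood, the state deviation satisfies

$$\|e(k+1)-A(k)e(k)\|\le c_0\big(r+\|e(k)\|^2\big).$$

Products of $j$ consecutive Jacobians have norm at most $\mu\lambda^j$. Therefore

$$\|e(k)\|\le c_1\Big(r+\max_{j<k}\|e(j)\|^2\Big),$$

with $c_1$ independent of the trajectory. For small $r$, induction gives $\|e(k)\|\le2c_1r$ for all $k$, so the perturbed trajectory never leaves the neighborhood.

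The perturbed Jacobians differ from $A(k)$ by at most $c_2r$. By the discrete Gronwall inequality, their products over $j$ steps have norm at most $\mu(\lambda+\mu c_2r)^j$. Choose $r$ so small that $\bar\lambda=\lambda+\mu c_2r<1$. The perturbed outputs are then holomorphic in the perturbations, and

$$
\|y(k)\|\le c_3,\qquad \|\partial y(k)/\partial u(0)\|\le c_3\bar\lambda^k .\tag{11}
$$

Cauchy's estimates in $(\chi(0),\vartheta)$ hold uniformly in $k$, which proves item 2.

The rest state is continuous in $\vartheta\in\Theta$, since it is unique and $\mathcal S$ is compact. The Jacobian at rest is Schur stable. By the implicit function theorem, the rest state extends holomorphically to a complex polydisc around $\vartheta_0$, and it is real for real $\vartheta$. After shrinking the polydisc, $F^k_\vartheta(\mathbf v)$ is holomorphic in $(\vartheta,\mathbf v)$ for $\mathbf v\in\mathcal U_r^k$.

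Setting the oldest input $v_k$ to zero gives $F^{k-1}_\vartheta$. Integrating (11) from $0$ to $v_k$ then yields $\|F^k_\vartheta-F^{k-1}_\vartheta\|\le c_4\bar\lambda^k$. By Cauchy's formula in $\vartheta$, the Taylor coefficients at $\vartheta_0$ belong to $\mathcal B$, and their norms grow at most geometrically. This proves item 1. ∎

The second lemma shows that the directions of an analytic map, together with their limits, form a compact family with no more parameters than the map itself.

**Lemma 2.** *Let $E$ be analytic near $z_0\in\mathbb R^d$, with values in a real Banach space. There exist a closed box $Z$ centered at $z_0$, a compact globally subanalytic set $\Sigma$ with $\dim\Sigma\le d$, and a map $\varsigma\mapsto G_\varsigma$ analytic near $\Sigma$, such that:*

1. *every nonzero $E(z)$, $z\in Z$, is a positive multiple of some $G_\varsigma$, $\varsigma\in\Sigma$;*
2. *every $G_\varsigma$, $\varsigma\in\Sigma$, is nonzero and is a limit of multiples of vectors $E(z)$, $z\in Z$.*

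*In particular, the vectors $E(z)/\|E(z)\|$, with $z\in Z$ and $E(z)\neq0$, form a relatively compact set.*

*Proof.* Take $z_0=0$. Let $I$ be the ideal generated by the germs $\varphi\circ E$, where $\varphi$ ranges over the bounded linear functionals. If $I=0$, then $E$ vanishes near $0$ and we take $\Sigma=\emptyset$.

Otherwise write $E(z)=\sum_\gamma E_\gamma z^\gamma$, and apply Property 1 with $\tau$ so small that $\sum_\gamma\|E_\gamma\|\tau^\gamma<\infty$. Since the $T_i$ are bounded, the series

$$\tilde E_i=\sum_\gamma(T_iz^\gamma)\,E_\gamma$$

converge absolutely and define analytic maps. Moreover, $\varphi\circ\tilde E_i=T_i(\varphi\circ E)$ for all $\varphi$. As the functionals separate points,

$$E(z)=\sum_{i=1}^sq_i(z)\tilde E_i(z).\tag{12}$$

Conversely, each $q_i$ is a finite combination of germs $\varphi\circ E$ with analytic coefficients. Hence, on a small closed box $Z$, the vector $q=(q_1,\dots,q_s)$ satisfies

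$$\|q(z)\|\le c\|E(z)\|.\tag{13}$$

Let $\Gamma$ be the graph of $q/\|q\|$ over $\{z\in Z:q(z)\ne0\}$. It is the set of pairs $(z,\zeta)$ defined by

$$z\in Z,\qquad\|\zeta\|^2=1,\qquad\zeta_iq_j(z)=\zeta_jq_i(z)\ \ \forall i,j,\qquad\zeta^Tq(z)>0 .$$

By Property 2, its closure $\Sigma$ is compact, globally subanalytic, and of dimension at most $d$.

For $\varsigma=(z,\zeta)$ put $G_\varsigma=\sum_i\zeta_i\tilde E_i(z)$. By (12), $E(z)\neq 0$ implies $q(z)\ne0$, and $G_\varsigma=E(z)/\|q(z)\|$ on $\Gamma$. This gives item 1. By (13), $\|G_\varsigma\|\ge1/c$ on $\Gamma$, and item 2 follows by continuity. Finally, the normalized vectors lie in the image of $\Sigma$ under the continuous map $\varsigma\mapsto G_\varsigma/\|G_\varsigma\|$. ∎

Say that $G\in\mathcal B$ has *rank at most $\nu$* if the following holds. For any finite, possibly empty, sequences $\mathbf w_1,\dots,\mathbf w_{\nu+1}$ in $\mathcal U$ and any output indices $j_1,\dots,j_{\nu+1}$, the scalar functions

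$$
\mathbf v\in\mathcal U^{\nu+1}\ \mapsto\ G_{(j_a)}(\mathbf w_a,\mathbf v),\qquad a=1,\dots,\nu+1,\tag{14}
$$

have linearly dependent gradients at every point. Recall that $\mathbf v$ is applied before $\mathbf w_a$.

If $G$ is the response of a differentiable system of order at most $\nu$, the functions (14) factor through the state reached under $\mathbf v$. So $G$ has rank at most $\nu$. The condition is the vanishing of minors of derivatives. It is therefore preserved by multiplication by scalars, and by locally uniform convergence on each $\mathcal U_r^k$.

The third lemma is a nonlinear counterpart of the Cayley–Hamilton theorem that needs no realization.

**Lemma 3.** *If $G\in\mathcal B$ has rank at most $\nu$ and $G^\nu\equiv0$, then $G=0$.*

*Proof.* Suppose that $G\ne0$, and let $k$ be the least index with $G^k\not\equiv0$. Since $G^0,\dots,G^{\nu-1}$ are restrictions of $G^\nu$, we have $k\ge\nu+1$. Choose $\bar{\mathbf v}\in\mathcal U^k$ and $j$ with $G_{(j)}(\bar{\mathbf v})\ne0$. For $a=1,\dots,\nu+1$ define

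$$h_a(v_1,\dots,v_{\nu+1})=G_{(j)}(\bar v_1,\dots,\bar v_{k-a},v_1,\dots,v_{\nu+1}).$$

The minimality of $k$ and the choice of $\bar{\mathbf v}$ give

$$
h_a(v_1,\dots,v_{a-1},0,\dots,0)\equiv0,\qquad h_a(v_1,\dots,v_a,0,\dots,0)\not\equiv0 .
$$

Finitely many nonzero analytic functions are simultaneously nonzero at some point. Hence there is $\mathbf d\in\mathcal U^{\nu+1}$ with $h_a(d_1,\dots,d_a,0,\dots,0)\ne0$ for all $a$. For $t\in[-1,1]^{\nu+1}$ put

$$\psi_a(t)=h_a(t_1d_1,\dots,t_{\nu+1}d_{\nu+1}),$$

and let $\sum_\gamma c_{a,\gamma}t^\gamma$ be its Taylor series at $0$. This series contains a monomial in $t_1,\dots,t_a$ only, and none in $t_1,\dots,t_{a-1}$ only.

Order the exponents lexicographically, comparing first the exponent of $t_{\nu+1}$, then that of $t_\nu$, and so on. This is a well-ordering compatible with addition. The least exponent $\gamma^a$ occurring in $\psi_a$ satisfies $\gamma^a_b=0$ for $b>a$, and $\gamma^a_a\ge1$. Thus the matrix $[\gamma^a_b]$ is triangular and nonsingular.

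By multilinearity of the determinant,

$$
\det\Big[t_b\frac{\partial\psi_a}{\partial t_b}\Big]=\sum_{\beta^1,\dots,\beta^{\nu+1}}\Big(\prod_ac_{a,\beta^a}\Big)\det[\beta^a_b]\ t^{\beta^1+\dots+\beta^{\nu+1}} .
$$

Only the choice $\beta^a=\gamma^a$ for all $a$ contributes to the exponent $\gamma^1+\dots+\gamma^{\nu+1}$, and its coefficient is nonzero. But the rank condition makes the determinant vanish identically, a contradiction. ∎

**Proof of Proposition 1.** On $\mathcal X_\vartheta\times\mathcal U$ the three gates and $\tanh(a_c)$ are bounded entrywise by $\bar\sigma^f$, $\bar\sigma^i$, $\bar\sigma^o$ and $\bar\sigma^c$. So $\|x^+\|_\infty\le\bar\sigma^f\bar x+\bar\sigma^i\bar\sigma^c=\bar x$, and $\mathcal X_\vartheta$ is invariant. The set $\mathcal S$ is compact because $\bar x$ is continuous in $\vartheta$, and (1) is analytic.

Differentiate (1) and use $\sigma'\le1/4$ and $\tanh'\le1$. The norms of the four blocks of $\partial(x^+,\xi^+)/\partial(x,\xi)$ are bounded by the corresponding entries of $A_\delta$. Hence $\|\partial\chi(k)/\partial\chi(0)\|\le\|A_\delta^k\|$. As $\vartheta$ ranges over $\Theta$, the matrices $A_\delta$ form a compact set of Schur stable matrices. So $\|A_\delta^k\|\le\mu\lambda^k$ uniformly. ∎

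**Proof of Theorem 1.** Fix $z_0\in\Theta\times\Theta$. For $z=(\vartheta,\vartheta')$ near $z_0$ let $E(z)=F_\vartheta-F_{\vartheta'}$. By Lemma 1, $E$ is analytic with values in $\mathcal B$. Apply Lemma 2 with $d=2p$.

Each $E(z)$ is the response of a system of order $2n$, so it has rank at most $2n$. By item 2 of Lemma 2, each $G_\varsigma$ is nonzero and has rank at most $2n$. Since $N\ge2n$, Lemma 3 gives

$$G^N_\varsigma\not\equiv0\qquad\text{for every }\varsigma\in\Sigma.\tag{15}$$

The function $G^N_\varsigma(\mathbf v)$ is jointly analytic in $(\varsigma,\mathbf v)$. Hence

$$
\mathcal Z=\{(\varsigma,\mathbf v^1,\dots,\mathbf v^K)\in\Sigma\times(\mathcal U^N)^K:\ G_\varsigma(\mathbf v^j)=0\ \ \forall j\}
$$

is compact and globally subanalytic. By (15), its fiber over each $\varsigma$ has dimension at most $K(Nn_u-1)$. Therefore

$$\dim\mathcal Z\le2p+K(Nn_u-1)<KNn_u .$$

The projection of $\mathcal Z$ to $(\mathcal U^N)^K$ is thus compact and has measure zero.

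Take experiments outside this projection. The function

$$\varsigma\mapsto\max_j\|G_\varsigma(\mathbf v^j)\|\,/\,\|G_\varsigma\|_{\mathcal B}$$

is continuous and positive on the compact set $\Sigma$, so it is bounded below by some $c>0$. By item 1 of Lemma 2,

$$c\,\|E(z)\|_{\mathcal B}\le\max_j\|E(z)(\mathbf v^j)\|\qquad\forall z\in Z .$$

Cover $\Theta\times\Theta$ by the interiors of finitely many such boxes, and exclude the union of the corresponding projections. Inequality (5) follows from (4). ∎

**Proof of Proposition 2.** In all three cases $n_u=n_y=1$.

1. Take $\chi_1^+=\vartheta\chi_n+u$, $\chi_{j+1}^+=\chi_j$ and $y=\chi_n$, with $\vartheta\in[0,1/2]$ and $\mathcal X_\vartheta=[-2,2]^n$. Then $F_\vartheta(\mathbf v)=v_n+\vartheta v_{2n}+\vartheta^2v_{3n}+\cdots$. This depends on $\vartheta$ only for sequences of length at least $2n$.

2. Take $\chi^+=u$ and $\mathcal X_\vartheta=[-1,1]$. Let $\Theta$ be the union of the box $[-4^p,4^p]^p$ and a disjoint translate of it by a vector $\vartheta^o$. On the two boxes define, respectively,
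$$
g=-\sum_{j=1}^p\vartheta_j\chi^{j-1},\qquad g=\chi^{2p}+\sum_{j=1}^p(\vartheta_j-\vartheta^o_j)\chi^{p+j-1}.
$$
Every monic polynomial of degree $2p$ with all roots in $[-1,1]$ has coefficients bounded by $4^p$, so it is the difference of two such output maps. Choose one that vanishes at the last input of each of the $K\le2p$ experiments.

3. Set all the weights in $a_f$, $a_i$ and $a_c$ to zero, except that every entry of $b_c$ equals one. Then $x$ remains constant along trajectories from rest. Let $y=\xi_{n_x}$ and
$$
(a_o)_1=u+t(\xi_{n_x}-\xi^o),\qquad (a_o)_{j+1}=\xi_j,\qquad t\in[0,1],
$$
where $\xi^o$ is the rest value of $\xi_{n_x}$ for $t=0$. The rest state is the same for all $t$. Here $\alpha=0$ and $\|U_o\|\le1$, so $\rho(A_\delta)=1/2$. The input first affects $\xi_{n_x}$ at time $n_x$. Hence $t$ first affects $\xi_1$ at time $n_x+1$, and the output at time $2n_x$. By strict monotonicity of $\sigma$, it does affect that output whenever the first input is nonzero. ∎

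**Proof of Theorem 2.** For $z\in\mathcal S\times\mathcal S$ let $E(z)=F_\vartheta-F_{\vartheta'}$, and let $Y(z)\in\ell^\infty$ be the sequence $y(k)-y'(k)$. We first show that

$$\|E(z)\|_a\le\sup_k\|Y(z)(k)\| .\tag{16}$$

The state at time $k-j$ and the rest state both lie in the convex set $\mathcal X_\vartheta$. So Assumption 1 gives, for $j\le k$,

$$\|y(k)-F_\vartheta(u(k-1),\dots,u(k-j))\|\le c\lambda^j,$$

and likewise for $y'$. Extend any finite sequence $\mathbf v$ to length $j$ by older zeros. By richness, this extension is approximated arbitrarily well by a window of the input. Hence $\|E(z)(\mathbf v)\|\le\sup_k\|Y(z)(k)\|+2c\lambda^j$. Letting $j\to\infty$ proves (16).

By Lemma 1, the pair $(E,Y)$ is analytic near each point of $\mathcal S\times\mathcal S$, with values in $\mathcal B\times\ell^\infty$. By Lemma 2 and a finite cover, the closure $\mathcal N$ of its normalized nonzero values on $\mathcal S\times\mathcal S$ is compact.

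Inequality (16) is homogeneous and passes to limits, so every $(G,Y)\in\mathcal N$ satisfies $\|G\|_a\le\sup_k\|Y(k)\|$. Moreover $Y\ne0$, since otherwise $G=0$ by the identity theorem, while the pair has norm one. The open sets

$$\Big\{(G,Y):\ (1+\eta)\max_{k\le T}\|Y(k)\|>\sup_k\|Y(k)\|\Big\},\qquad T=0,1,\dots,$$

therefore cover $\mathcal N$. They increase with $T$, so one of them contains $\mathcal N$. Together with (16), this gives (6). ∎

**Proof of Theorem 3.** Take any $\vartheta'\in\Theta$, and let $\varepsilon'=\|\Pi-F_{\vartheta'}\|_a$. Then $\ell(\vartheta')\le\varepsilon'+\bar e$. By Assumption 2,

$$
\|\Pi-F_\vartheta\|_a\le\varepsilon'+\|F_{\vartheta'}-F_\vartheta\|_a\le\varepsilon'+\Lambda\big(\ell(\vartheta')+\ell(\vartheta)\big).
$$

Taking the infimum over $\vartheta'$ gives (7), and also $\min\ell\le\varepsilon^*+\bar e$. ∎

**Proof of Proposition 3.** Decrease $r$ and increase $\bar\lambda$ so that, by Lemma 1, the maps $F_\vartheta$ form a bounded subset of $\mathcal B$. This does not increase $\|\Pi\|_{\mathcal B}$. Let $\nu=n+n_\Pi$.

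If the claim fails, there are differences $G_j=\Pi_j-F_{\vartheta_j}$ with $\|G_j\|_a\ge\varepsilon$ such that the event $\|G_j^\nu(\mathbf v)\|\le1/j$ has probability greater than $\beta$. They are bounded in $\mathcal B$ and have rank at most $\nu$.

By Montel's theorem and a diagonal argument, a subsequence converges locally uniformly on every $\mathcal U_r^k$ to some $G\in\mathcal B$, which has rank at most $\nu$. The geometric bound on the increments gives $\|G_j-G\|_a\to0$ along this subsequence, so $G\ne0$. By Lemma 3, the zero set of $G^\nu$ has measure zero.

However, $G^\nu$ vanishes at every $\mathbf v$ that lies in infinitely many of the events of the subsequence. These points form a set of probability at least $\beta$, a contradiction. ∎

**Proof of Theorem 4.** Below, $c$ denotes constants that depend only on $\mathcal D$, $H$, $Q$ and $R$, and the argument $\vartheta$ of $f$ and $g$ is omitted.

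Let $\chi(k)\in\mathcal X_\vartheta$ be the state of the trained network when it is driven from rest by the same inputs as the plant. Whatever these inputs are,

$$
y_m(k)=g(\chi(k))+w(k),\qquad\|w(k)\|\le\bar w:=\|\Pi-F_\vartheta\|_a+\bar\omega ,
$$

$$\|y_\Pi(k)-\bar y\|\le\bar w+c\|\chi(k)-\bar\chi\| .$$

By Theorem 3, it suffices to show that $\|\chi(k)-\bar\chi\|\le c\kappa^k+c\bar w$. Since $\mathcal X_\vartheta$ is bounded, we may assume $\bar w\le1$.

The innovation $y_m-\hat y$ then lies in a fixed ball centered at zero. Choose $s<1$ that bounds $\bar\sigma^f$, and the forget gate of the observer for all innovations in this ball, uniformly on $\mathcal D$. The box

$$\hat{\mathcal X}=\{\chi:\ \|x\|_\infty\le1/(1-s),\ \|\xi\|_\infty\le1\}$$

contains $\mathcal X_\vartheta$ and is invariant under both $f$ and $f_o$.

*Estimation error.* For $\chi\in\mathcal X_\vartheta$, $\hat\chi\in\hat{\mathcal X}$ and $u\in\mathcal U$, the estimate in the proof of [1, Theorem 3] reads

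$$
\Delta\big(f(\chi,u),\,f_o(\hat\chi,u,g(\chi)-g(\hat\chi))\big)\le\hat A\,\Delta(\chi,\hat\chi).\tag{17}
$$

It requires no bound on $\hat x$. Indeed, let $\mathsf f,\mathsf i,\mathsf o$ be the gates and $\mathsf c=\tanh(a_c)$, with hats for the observer. Then (17) follows by taking norms in

$$
\begin{aligned}
x^+-\hat x^+&=\hat{\mathsf f}\circ(x-\hat x)+x\circ(\mathsf f-\hat{\mathsf f})+\mathsf i\circ(\mathsf c-\hat{\mathsf c})+\hat{\mathsf c}\circ(\mathsf i-\hat{\mathsf i}),\\
\xi^+-\hat\xi^+&=\hat{\mathsf o}\circ(\tanh x^+-\tanh\hat x^+)+\tanh(x^+)\circ(\mathsf o-\hat{\mathsf o}).
\end{aligned}
$$

The map $f_o$ is Lipschitz in the innovation on $\hat{\mathcal X}$, so $w$ adds at most $c\bar w$ to each entry of (17). The matrices $\hat A$ form a compact set of nonnegative Schur stable matrices. Hence, for some $\kappa_0<1$,

$$\|\chi(k)-\hat\chi(k)\|\le c\kappa_0^k+c\bar w .\tag{18}$$

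*Value function.* Let $J^*$ be the minimum of (9), which exists because $\mathcal U^H$ is compact. With zero gains, (17) gives $\Delta(f(\chi,\bar u),\bar\chi)\le A_\delta\Delta(\chi,\bar\chi)$ for all $\chi\in\hat{\mathcal X}$. Since $P$ has nonnegative entries and $A_\delta^TPA_\delta-P=-2\rho(Q)I_2$,

$$
\|\chi-\bar\chi\|_Q^2+\|\Delta(f(\chi,\bar u),\bar\chi)\|_P^2\le\|\Delta(\chi,\bar\chi)\|_P^2 .\tag{19}
$$

Summing (19) along the constant input $\bar u$ gives

$$\|\hat\chi-\bar\chi\|_Q^2\le J^*(\hat\chi)\le c\|\hat\chi-\bar\chi\|^2 .$$

Shift the optimal sequence and append $\bar u$. By (19), the applied input $u$ satisfies

$$J^*(f(\hat\chi,u))\le J^*(\hat\chi)-\|\hat\chi-\bar\chi\|_Q^2 .$$

Thus $V=\sqrt{J^*}$ obeys $V(f(\hat\chi,u))\le\kappa_1V(\hat\chi)$ for a uniform $\kappa_1<1$.

For fixed inputs, $\sqrt J$ is the Euclidean norm of a vector that is uniformly Lipschitz in $\chi_0\in\hat{\mathcal X}$. The feasible set does not depend on $\chi_0$, so $V$ is Lipschitz on $\hat{\mathcal X}$.

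*Closed loop.* Since $f_o(\hat\chi,u,0)=f(\hat\chi,u)$,

$$\|\hat\chi^+-f(\hat\chi,u)\|\le c\big(\|\chi-\hat\chi\|+\bar w\big).$$

Together with (18), this gives

$$V(\hat\chi(k+1))\le\kappa_1V(\hat\chi(k))+c\kappa_0^k+c\bar w .$$

Fix $\kappa\in(\max(\kappa_0,\kappa_1),1)$. Iteration yields $\|\hat\chi(k)-\bar\chi\|\le c\kappa^k+c\bar w$, and (18) gives the same bound for $\|\chi(k)-\bar\chi\|$. ∎

## References

[1] E. Terzi, F. Bonassi, M. Farina, and R. Scattolini. Learning model predictive control with long short-term memory networks. *International Journal of Robust and Nonlinear Control*, 31(18), 2021. arXiv:1910.04024.

[2] F. Bonassi, M. Farina, J. Xie, and R. Scattolini. On recurrent neural networks for learning-based control: recent results and ideas for future developments. *Journal of Process Control*, 114, 2022. arXiv:2111.13557.

[3] I. Schimperna and L. Magni. Robust offset-free constrained model predictive control with long short-term memory networks. arXiv:2303.17304, 2023.

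[4] L. Bold, I. Schimperna, K. Worthmann, and J. Köhler. Exponential stability of data-driven nonlinear MPC based on input/output models. arXiv:2603.16808, 2026.

[5] J. Hanson, M. Raginsky, and E. Sontag. Learning recurrent neural net models of nonlinear systems. arXiv:2011.09573, 2020.

[6] M. Petreczky, J. Leth, E. Lukacs, and B. Daroczy. From PAC bounds on the generalization error to PAC bounds on the parameter estimation error. arXiv:2611.09767, 2026.

[7] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

[8] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470, 2026.

[9] C. I. Cârstea. Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems. arXiv:2605.06354, 2026.

[10] G. S. Alberti and M. Santacesaria. Infinite-dimensional inverse problems with finite measurements. *Archive for Rational Mechanics and Analysis*, 243:1–31, 2022.

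[11] G. Puy, M. E. Davies, and R. Gribonval. Recipes for stable linear embeddings from Hilbert spaces to $\mathbb R^m$. *IEEE Transactions on Information Theory*, 63(4), 2017.

[12] J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *Journal of Functional Analysis*, 146:185–205, 1997.

[13] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[14] E. D. Sontag. *Polynomial Response Maps*. Springer, 1979.

[15] H. Grauert. Über die Deformation isolierter Singularitäten analytischer Mengen. *Inventiones Mathematicae*, 15:171–198, 1972.

[16] H. Hauser and G. Müller. A rank theorem for analytic maps between power series spaces. *Publications Mathématiques de l'IHÉS*, 80:95–115, 1994.

[17] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.

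[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
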